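# A Proximal Hessian-Free Phase Attains the Optimal Approximation Ratio in Strongly Convex Bi-level Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Large bi-level problems are often trained with cheap, biased meta gradients. Shen et al. (2024) suggest using such gradients in a first phase and their unbiased estimator (FG)²U in a second. We determine how much this paradigm can guarantee for reweighting problems, in which the inner loss is affine in a meta parameter ranging over a compact convex set. We assume that the inner and outer losses are smooth and strongly convex, with condition numbers $\kappa$ and $\chi$, and that the outer loss is nonnegative. The meta objective is still nonconvex in general. We prove that the best efficiently achievable approximation ratio to its global minimum is exactly
$$R^*=1+\chi\,\frac{(\kappa-1)^2}{4\kappa}.$$
A Hessian-free method that takes one proximal step on the outer loss per update attains $R^*$, up to a vanishing additive error. Every smaller ratio requires exponentially many queries, even with exact inner solutions and derivatives of all orders. Every smaller ratio is also NP-hard to achieve for weighted ridge regression over a polytope. Finally, for quadratic outer losses and a converged inner loop, we find the exact worst-case ratio of the fixed points of truncated unrolling at every depth. It gets *worse* as the depth increases, and for the exact meta gradient it is infinite once $R^*\ge2$.

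## 1 Introduction

In bi-level optimization, a meta parameter $\phi\in\Phi\subset\mathbb R^N$ is judged by the model $\theta\in\mathbb R^M$ that it produces:
$$\min_{\phi\in\Phi}\ h(\phi):=f(\theta^*(\phi),\phi)\qquad\text{s.t.}\qquad\theta^*(\phi)=\arg\min_\theta g(\theta,\phi).\tag{1}$$
We call $g$ the inner loss and $f$ the outer loss, and write $h^*=\min_\Phi h$.

Exact meta gradients are expensive at scale. Truncated reverse gradient unrolling (TRGU) [2] and Hessian-free methods [4, 5] lower the cost by accepting a bias. Shen et al. [1] instead propose (FG)²U, which is unbiased and propagates $b$ random directions forward through the inner loop. For the unrolled objective, their Theorem 3.4 bounds the average squared gradient over $K$ updates by a multiple of
$$\frac{N-1}{bK}\,\big(h(\phi_0)-h^*\big).\tag{2}$$
The last factor leads them to a *two-phase paradigm*. Phase I uses a biased method to reduce the initial gap, and Phase II refines the result with (FG)²U.

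The analysis in [1] bounds neither the gap left by Phase I nor the gap left by Phase II. In this paper, we determine the best worst-case guarantee for both, for smooth, strongly convex reweighting problems (Assumptions 2.1 and 2.2).

- A proximal Hessian-free Phase I reaches $h(\phi)\le R^*h^*+o(1)$ from any initialization (Theorem 3.2).
- No algorithm with subexponentially many queries guarantees a smaller ratio (Theorem 4.1). Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm does so on explicit quadratic losses (Theorem 4.2).
- For quadratic outer losses, fixed points of the exact meta gradient have worst-case ratio $(R^*/(2-R^*))^2$ if $R^*<2$, and unbounded ratio otherwise. We give the corresponding exact formula for every truncation depth (Theorem 4.3).

On this class, a suitable biased phase supplies the optimal global guarantee. An unbiased phase can improve individual instances, but it cannot improve that guarantee.

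| Update | Ratio | $(4,1)$ | $(9,1)$ | $(36,1)$ | $(4,2)$ |
|---|---|---|---|---|---|
| Exact meta gradient | $R_\infty$ | 12.76 | $\infty$ | $\infty$ | $\infty$ |
| TRGU, depth 2 | $R_2$ | 2.72 | 9.48 | $\infty$ | 8.56 |
| Hessian-free | $R_1$ | 1.56 | 2.78 | 9.51 | 2.47 |
| **Proximal Hessian-free (optimal)** | $R^*$ | **1.56** | **2.78** | **9.51** | **2.13** |

*Table 1: Worst-case value of $h/h^*$ at a fixed point, for quadratic outer losses and several pairs $(\kappa,\chi)$.*

Section 2 describes the setting, Section 3 presents the method, and Section 4 gives the lower bounds. Related work is discussed in Appendix B, and all proofs are in Appendix C.

## 2 Background

**Bi-level Reweighting.** All norms are Euclidean. We make two assumptions.

**Assumption 2.1.** The set $\Phi$ is nonempty, compact and convex, and
$$g(\theta,\phi)=\ell_0(\theta)+\sum_{i=1}^N\phi_i\ell_i(\theta)$$
with $C^2$ functions $\ell_i$. For all $\theta$ and all $\phi\in\Phi$, we have $\mu_gI\preceq\nabla^2_\theta g(\theta,\phi)\preceq L_gI$, where $0<\mu_g<L_g$.

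**Assumption 2.2.** The function $f$ is nonnegative, $C^1$, and $L_f$-smooth in $\theta$. For some $\mu_f>0$, the function $f(\theta,\phi)-\frac{\mu_f}2\|\theta\|^2$ is jointly convex.

The affine form covers weights on examples, tokens or domains, as well as regularization strengths. If $f$ depends only on $\theta$, Assumption 2.2 just says that it is nonnegative, smooth and strongly convex. All our hard instances have such an $f$. We write
$$\kappa=\frac{L_g}{\mu_g},\qquad\chi=\frac{L_f}{\mu_f},\qquad\nu=\frac{\kappa-1}{2\sqrt\kappa},\qquad R^*=1+\chi\nu^2.$$

Let $\theta_T(\phi)$ be the result of $T$ gradient steps of size $\eta=1/L_g$ on $g(\cdot,\phi)$, started from a fixed $\theta_0$. Each step contracts the distance to $\theta^*(\phi)$ by a factor $1-1/\kappa$, so
$$\|\theta_T(\phi)-\theta^*(\phi)\|\le re^{-T/\kappa},\qquad r:=\max_{\phi\in\Phi}\|\theta_0-\theta^*(\phi)\|.\tag{3}$$
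The unrolled objective of [1] therefore converges to $h$ uniformly and geometrically. We state our results for $h$.

**Truncated and Hessian-Free Gradients.** Let $Y(\theta)$ be the matrix with columns $\nabla\ell_1(\theta),\dots,\nabla\ell_N(\theta)$, and let $H=\nabla^2_\theta g$. Once the inner loop has converged, TRGU of depth $s$ returns
$$V_s(\phi)=\nabla_\phi f-Y^\top P_s\nabla_\theta f,\qquad P_s=\eta\sum_{j=0}^{s-1}(I-\eta H)^j,\tag{4}$$
with every term evaluated at $(\theta^*(\phi),\phi)$. This is also the Neumann estimator [3].

The case $s=1$ is the Hessian-free method. For $s=\infty$ we have $P_\infty=H^{-1}$, so $V_\infty$ is the exact meta gradient, which (FG)²U estimates in the limit of large $T$.

A *fixed point* of $V_s$ is a point that projected descent along $V_s$ does not move. Equivalently,
$$\langle V_s(\phi),\phi'-\phi\rangle\ge0\qquad\text{for all }\phi'\in\Phi.\tag{5}$$

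**Weakness: Local Guarantees.** Existing analyses compare $V_s$ with $\nabla h$ and deduce descent or approximate stationarity [2, 6, 7]. Their bias bounds improve as $s$ grows. Since $h$ is nonconvex, such results do not control the gap in (2).

## 3 A Proximal Hessian-Free Phase I

We change the Hessian-free update by evaluating the gradient of $f$ at a proximal point. Set
$$\lambda=\frac{\nu^2}{\mu_f},\qquad\omega=\frac12\Big(\frac1{\mu_g}+\frac1{L_g}\Big).$$
For a pair $(\theta,\phi)$, define
$$m=\arg\min_{m'}\Big\{f(m',\phi)+\frac{\|m'-\theta\|^2}{2\lambda}\Big\},\qquad\xi=\nabla_\theta f(m,\phi),$$
$$V(\theta,\phi)=\nabla_\phi f(m,\phi)-\omega\,Y(\theta)^\top\xi.\tag{6}$$
Algorithm 1 (Appendix A) runs projected descent along $V$. The point $m$ is used only to form the update, and the guarantee concerns the actual inner solution.

If $f=\frac{\mu_f}2\|\theta-y\|^2$, then $\xi$ is a constant positive multiple of $\nabla f(\theta)$. In that case (6) is the ordinary Hessian-free update.

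### 3.1 Convergence

Our main inequality compares the current point with every competitor, however distant.

**Lemma 3.1.** *Under Assumptions 2.1 and 2.2, for all $\theta\in\mathbb R^M$ and $\phi,\phi'\in\Phi$,*
$$\frac{f(\theta,\phi)}{R^*}-h(\phi')\le\langle V(\theta,\phi),\phi-\phi'\rangle+\omega\langle\nabla_\theta g(\theta,\phi),\xi\rangle.$$

The last term vanishes at $\theta=\theta^*(\phi)$. Thus, whenever $h(\phi)>R^*h^*$, the update makes an acute angle with the direction to every global minimizer. In particular, all its fixed points satisfy $h\le R^*h^*$.

Let $D>0$ bound the diameter of $\Phi$. Let $B>0$ and $C$ bound $\|V\|$ and $\|\nabla_\theta f\|$, respectively, on the compact set $\{\|\theta-\theta_0\|\le2r\}\times\Phi$.

**Theorem 3.2 (Global approximation).** *Suppose that Assumptions 2.1 and 2.2 hold and that $V$ is computed with error at most $\delta\le B$. With step size $\beta=D/(2B\sqrt K)$ and any initialization in $\Phi$, Algorithm 1 returns $\hat\phi$ with*
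$$h(\hat\phi)\le R^*\Big(h^*+\frac{2BD}{\sqrt K}+D\delta+(\kappa+1)Cre^{-T/\kappa}\Big).$$

**Remark 3.3.** The algorithm is unchanged if we replace $f$ by $f-\min f$, so the ratio also holds for the excess outer loss. After Phase I, the gap in (2) is at most $(R^*-1)h^*$ plus vanishing terms. Section 4 shows that the coefficient $R^*-1$ cannot be reduced efficiently.

### 3.2 Practical Considerations

**Cost.** Each update uses one inner solve, one proximal solve, one product with $Y^\top$ and one projection. The proximal problem has condition number at most $\chi$, so gradient descent solves it at a linear rate. The method keeps a constant number of vectors of length $M$ or $N$ and stores no trajectory.

**Two-Phase Paradigm.** One can follow Algorithm 1 with (FG)²U and keep the better of the two outputs. This retains the ratio $R^*$. Phase II can still be valuable on particular instances. For example, if $g$ is quadratic with a Hessian independent of $\phi$, then $h$ is convex and its stationary points are globally optimal.

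**Scope.** Some structure in $\phi$ is necessary. Taking $g=\frac12(\theta-a(\phi))^2$ and $f=\frac12\theta^2$ gives $h=\frac12a(\phi)^2$ for an arbitrary smooth function $a$, although both losses are perfectly conditioned.

## 4 Lower Bounds

We give three families of instances. The first two limit all efficient algorithms. The third describes the updates (4) exactly.

**Data Mixing.** Let $\Phi$ be the probability simplex and let $\ell_0=0$. The algorithm knows $f$ and may make two kinds of query.

- A *point query* at $\theta$ returns the values and all derivatives of every $\ell_i$ at $\theta$.
- A *solve query* at $\phi$ returns $\theta^*(\phi)$, together with the answer to a point query there.

Computation and memory are unrestricted. Unrolling, implicit differentiation and their zeroth-order variants all fit this model.

**Theorem 4.1 (Query lower bound).** *Fix $\kappa>1$, $\chi\ge1$ and $1\le R<R^*$. There is $c>0$ with the following property. For every $N\ge3$ and every randomized algorithm making at most $Q$ queries, there is a data mixing instance satisfying Assumptions 2.1 and 2.2 on which*
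$$\Pr\big[h(\hat\phi)\le Rh^*\big]\le(Q+1)e^{-cN}.$$
*The instance has $M=N$, infinitely differentiable losses, and a quadratic outer loss.*

**Weighted Ridge Regression.** The same threshold appears when nothing is hidden from the algorithm. Consider
$$g(\theta,\phi)=\frac12\|\theta\|^2+\frac12\sum_{i=1}^N\phi_i\big(\langle a_i,\theta\rangle-y_i\big)^2,\tag{7}$$
with rational data, a quadratic outer loss, and a polytope $\Phi\subset[0,1]^N$ given by linear constraints.

**Theorem 4.2 (Computational lower bound).** *Fix $\kappa>1$, $\chi\ge1$ and $1\le R<R^*$. There are constants $h_1,h_2>0$ with $h_2>Rh_1$ such that it is NP-hard to distinguish $h^*\le h_1$ from $h^*\ge h_2$, among instances of (7) satisfying Assumptions 2.1 and 2.2.*

Hence achieving ratio $R$ is NP-hard, even if a sufficiently small constant additive error is allowed.

**Truncated and Exact Unrolling.** For $s\in\{1,2,\dots,\infty\}$, define
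$$\kappa_s=\kappa\big(1-(1-1/\kappa)^s\big),\qquad\tau_s=\frac{\sqrt{\kappa\kappa_s}-1}{\sqrt\kappa+\sqrt{\kappa_s}},$$
$$R_s=\begin{cases}\Big(\dfrac{1+\chi\tau_s^2}{1-\chi\tau_s^2}\Big)^2&\text{if }\chi\tau_s^2<1,\\[2mm]\infty&\text{otherwise.}\end{cases}$$

**Theorem 4.3 (Exact ratio at every depth).** *Consider instances satisfying Assumptions 2.1 and 2.2 in which $f$ is a quadratic function of $\theta$ alone.*

*(a) If $R_s<\infty$, every fixed point of $V_s$ satisfies $h\le R_sh^*$.*

*(b) For every $1\le R<R_s$ and all sufficiently large $N$, there is a data mixing instance with quadratic losses on $\mathbb R^2$ that has the following property. Starting from uniform weights, projected descent along $V_s$ with any constant step size reaches a fixed point with $h>Rh^*$. From a uniformly random point of the simplex, the same happens with probability $1-e^{-\Omega(N)}$. For $s=\infty$, this fixed point is a local minimizer of $h$.*

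**Remark 4.4.** The ratio $R_s$ increases strictly with $s$ as long as it is finite. Since $\tau_\infty=\nu$, we have $R_\infty=(R^*/(2-R^*))^2$ for $R^*<2$, and $R_\infty=\infty$ otherwise. For $\chi=1$, it is infinite exactly when $\kappa\ge3+2\sqrt2$.

At depth one,
$$R_1=1+\frac{4\chi\tau_1^2}{(1-\chi\tau_1^2)^2}\quad(\text{if }\chi\tau_1^2<1),\qquad R^*=1+\frac{4\chi\tau_1^2}{(1-\tau_1^2)^2}.$$
Ordinary Hessian-free fixed points therefore have the optimal ratio exactly when $\chi=1$. For $\chi>1$, the proximal step gives a strict improvement.

## 5 Conclusion

For smooth, strongly convex reweighting, the optimal efficient approximation ratio is $1+\chi(\kappa-1)^2/(4\kappa)$. A proximal Hessian-free Phase I attains it, while the exact meta gradient can lead to arbitrarily worse local minima. This gives the two-phase paradigm of [1] a global justification on this class and identifies its worst-case limit.

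**Limitations and future works.** The upper bound requires strong convexity at both levels and affine dependence of $g$ on $\phi$. It does not cover the neural network experiments of [1]. The formula for $R_s$ assumes a quadratic outer loss, a converged inner loop and step size $1/L_g$. The NP-hardness result uses a general polytope, and we do not determine the threshold for explicit quadratic losses on the simplex.

## A Algorithm

**Algorithm 1: Proximal Hessian-Free Reweighting**

**Require:** $\theta_0$, $\phi_0\in\Phi$, inner depth $T$, number of updates $K$, step size $\beta$, tolerance $\delta$.

1. For $k=0,\dots,K-1$:
   - Compute $\theta^k=\theta_T(\phi_k)$.
   - Compute $\hat V_k$ with $\|\hat V_k-V(\theta^k,\phi_k)\|\le\delta$, using (6).
   - Set $\phi_{k+1}=\operatorname{Proj}_\Phi(\phi_k-\beta\hat V_k)$.
2. Return the iterate $\hat\phi=\phi_k$, $k<K$, with the smallest value of $f(\theta^k,\phi_k)$.

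## B Extended Discussion on Related Work

**Biased Meta Gradients.** The closest earlier analysis of (4) is by Shaban et al. [2]. They prove that the bias decays geometrically in $s$, and they study when truncated updates reach stationary points. Fung et al. [6] and Bolte et al. [7] give descent conditions and error bounds for one-step approximations. For strongly convex data mixing, Das et al. [8] obtain global rates when the meta objective is convex, and Roy et al. [9] study stationarity on the associated Pareto set. Xiao and Chen [10] obtain global convergence under Polyak–Łojasiewicz-type conditions. We impose no such condition on the landscape of $h$.

**Global Complexity.** General bi-level programs are known to be hard [11, 12], and approximation ratios are known for specific models such as network design [13, 14]. We know of no earlier tight ratio for the class in Section 2.

**Earlier Ideas Used in the Proofs.** For $\chi=1$, the value $R^*$ is the Kantorovich constant. It classically bounds the loss from using the wrong inner product in linear least squares, and related oblique-projection bounds describe temporal-difference fixed points [15]. In our problem, the set of attainable models is curved and nonconvex. The angle estimates in Section C.5 are the Kantorovich and generalized Wielandt inequalities [17]. The condition $R_1<\infty$ coincides with Strang's condition for positivity of a Jordan product [16].

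Following a modified objective to obtain better local optima is the principle of non-oblivious local search [18, 19]. Passing from an inequality like Lemma 3.1 to an algorithm through regret follows [20, 21]. Hiding a random direction is a standard oracle argument [22], and encoding two-prover games by quadratic programs goes back to [23, 24]. What is new here is the proximal inequality, the two constructions that meet its constant, and the resulting exact ratios.

## C Proofs of Theoretical Results

Throughout, let $\sigma=(\kappa-1)/(\kappa+1)$ and $\bar L=(L_g+\mu_g)/2$. Direct calculation gives
$$\frac{\nu}{\sqrt{1+\nu^2}}=\sigma,\qquad\frac{1+\nu^2}{\bar L}=\omega.\tag{8}$$
For any $\theta$ and any $\phi'\in\Phi$, averaging the Hessian along a segment gives
$$\nabla_\theta g(\theta,\phi')=\bar H\big(\theta-\theta^*(\phi')\big),\qquad\mu_gI\preceq\bar H\preceq L_gI.\tag{9}$$
In particular, $\|\bar H-\bar LI\|\le\sigma\bar L$.

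### C.1 Proof of Lemma 3.1

Optimality of $m$ gives $\theta=m+\lambda\xi$. Let
$$e=f(m,\phi)+\frac\lambda2\|\xi\|^2$$
be the value of the proximal problem. We bound $e$ from both sides.

**Lower bound on $e$.** A nonnegative $L_f$-smooth function satisfies $\|\xi\|^2\le2L_ff(m,\phi)$. Therefore
$$f(\theta,\phi)\le f(m,\phi)+\lambda\|\xi\|^2+\frac{L_f\lambda^2}2\|\xi\|^2\le(1+\lambda L_f)\,e=R^*e.\tag{10}$$

**Upper bound on $e$.** Put $z=\theta^*(\phi')$, $w=\theta-z$ and $J=\langle\nabla_\phi f(m,\phi),\phi-\phi'\rangle$. Since $z-m=\lambda\xi-w$, Assumption 2.2 gives
$$h(\phi')\ge f(m,\phi)+\langle\xi,\lambda\xi-w\rangle-J+\frac{\mu_f}2\|\lambda\xi-w\|^2.$$
Using $\mu_f\lambda=\nu^2$, we obtain
$$\begin{aligned}e-h(\phi')-J&\le(1+\nu^2)\langle\xi,w\rangle-\frac{\lambda(1+\nu^2)}2\|\xi\|^2-\frac{\mu_f}2\|w\|^2\\&\le(1+\nu^2)\big(\langle\xi,w\rangle-\sigma\|\xi\|\|w\|\big)\\&\le\omega\langle\nabla_\theta g(\theta,\phi'),\xi\rangle.\end{aligned}\tag{11}$$
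The second line uses the arithmetic–geometric mean inequality and (8). The third uses (8) and (9).

Since $g$ is affine in its second argument,
$$\nabla_\theta g(\theta,\phi')=\nabla_\theta g(\theta,\phi)-Y(\theta)(\phi-\phi').$$
Substituting this into (11) and applying (10) proves the lemma. ∎

### C.2 Proof of Theorem 3.2

Let $\phi^*$ minimize $h$, and put $r_T=re^{-T/\kappa}$. By (3), both $\theta^k$ and $\theta^*(\phi_k)$ lie within $2r$ of $\theta_0$. Hence $\|\hat V_k\|\le2B$. Projection is nonexpansive, so
$$\|\phi_{k+1}-\phi^*\|^2\le\|\phi_k-\phi^*\|^2-2\beta\langle\hat V_k,\phi_k-\phi^*\rangle+4\beta^2B^2.$$
Summing over $k$ and allowing for the error $\delta$ gives
$$\frac1K\sum_{k<K}\langle V(\theta^k,\phi_k),\phi_k-\phi^*\rangle\le\frac{D^2}{2\beta K}+2\beta B^2+D\delta=\frac{2BD}{\sqrt K}+D\delta.$$

Monotonicity of $\nabla_\theta f$ gives $\langle\nabla_\theta f(\theta,\phi)-\xi,\lambda\xi\rangle\ge0$. Thus $\|\xi\|\le C$ at every iterate. Also $\|\nabla_\theta g(\theta^k,\phi_k)\|\le L_gr_T$ and $\omega L_g=(\kappa+1)/2$. Lemma 3.1 now yields
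$$\frac1{R^*}\min_{k<K}f(\theta^k,\phi_k)\le h^*+\frac{2BD}{\sqrt K}+D\delta+\frac{\kappa+1}2Cr_T.$$
Finally, $h(\phi_k)\le f(\theta^k,\phi_k)+Cr_T$. The theorem follows because $R^*\ge1$ and $(\kappa+3)/2\le\kappa+1$. ∎

### C.3 Proof of Theorem 4.1

We build a reference instance and a family of instances indexed by a unit vector $v$. Each member of the family has a much better solution, but it agrees with the reference away from the direction $v$.

**Construction.** Put $n=N-1$ and write $\theta=(u,t)\in\mathbb R^n\times\mathbb R$. Let
$$f(u,t)=\frac12\|u\|^2+\frac\chi2(t-1)^2,\qquad E=\sqrt{2f/\chi},\qquad a=\frac{\chi\nu}{R^*}.$$
The function $E$ is $1$-Lipschitz. Since $R<R^*$, we can fix $\varepsilon\in(0,1)$ and $0<\rho\le(\sqrt\kappa-1)a/2$, independently of $N$, such that
$$(1+\chi\varepsilon^2)^{-1/2}-\kappa\rho>\sqrt R\,\big((R^*)^{-1/2}+(\kappa+2)\rho\big).\tag{12}$$

For a unit vector $v\in\mathbb R^n$, define the closed convex sets
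$$S_0=\{t\ge\varepsilon\|u\|\},\qquad S_v=S_0\cap\{t\ge\sqrt\kappa\langle v,u\rangle-\rho\}.$$
For $j\in\{0,v\}$, let
$$G_j^\circ(\theta)=\frac12\|\theta\|^2+\frac{\kappa-1}2\operatorname{dist}(\theta,S_j)^2.$$
Half the squared distance to a closed convex set is convex, and its gradient $\theta-\operatorname{Proj}(\theta)$ is $1$-Lipschitz. Thus $G_j^\circ$ is $1$-strongly convex and $\kappa$-smooth.

Put $\rho_0=\rho/\sqrt{\kappa+1}$. Let $G_j$ be the convolution of $G_j^\circ$ with a fixed smooth radial probability density supported in the ball of radius $\rho_0/2$. Then $G_j$ is $C^\infty$, and
$$I\preceq\nabla^2G_j\preceq\kappa I,\qquad\|\nabla G_j-\nabla G_j^\circ\|\le\kappa\rho.\tag{13}$$
Moreover, $G_0$ is invariant under orthogonal transformations of $u$.

Fix $c_1,\dots,c_N\in\mathbb R^n$ whose convex hull contains the ball of radius $(\kappa+1)a/2$ about the origin. Instance $j$ has losses $\ell_i(\theta)=G_j(\theta)-\langle c_i,u\rangle$. On the simplex,
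$$g(\theta,\phi)=G_j(\theta)-\langle c(\phi),u\rangle,\qquad c(\phi)=\sum_i\phi_ic_i.$$
Both assumptions hold.

**Step 1: Every solution of instance $0$ is poor.** Let $(u,t)$ minimize $G_0^\circ-\langle c(\phi),u\rangle$. If $t>\varepsilon\|u\|$, the derivative in $t$ would equal $t>0$. Hence $t\le\varepsilon\|u\|$, and Cauchy–Schwarz gives
$$1\le|1-t|+\varepsilon\|u\|\le\sqrt{1+\chi\varepsilon^2}\;E(u,t).$$
By (13) and strong convexity, smoothing moves the minimizer by at most $\kappa\rho$. Therefore, in instance $0$,
$$E(\theta^*(\phi))\ge(1+\chi\varepsilon^2)^{-1/2}-\kappa\rho\qquad\text{for all }\phi\in\Phi.\tag{14}$$

**Step 2: Instance $v$ has a good solution.** Consider the points
$$\theta'=(av,\ \nu a-\rho),\qquad\pi'=\Big(\frac a2v,\ \frac{\sqrt\kappa\,a}2-\rho\Big).$$
The point $\pi'$ lies on the boundary of the half-space defining $S_v$. It also lies in $S_0$, by the choice of $\rho$. The difference
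$$\theta'-\pi'=\frac a{2\sqrt\kappa}\,(\sqrt\kappa\,v,\,-1)$$
is an outward normal to that half-space. Thus $\pi'=\operatorname{Proj}_{S_v}(\theta')$, and
$$\nabla G_v^\circ(\theta')=\theta'+(\kappa-1)(\theta'-\pi')=\Big(\frac{(\kappa+1)a}2v,\ -\rho\Big).$$

Choose $\phi_v\in\Phi$ with $c(\phi_v)=(\kappa+1)av/2$. By (13), $\|\nabla_\theta g(\theta',\phi_v)\|\le(\kappa+1)\rho$. Hence $\theta^*(\phi_v)$ is within $(\kappa+2)\rho$ of $(av,\nu a)$. Since $E(av,\nu a)=(R^*)^{-1/2}$, in instance $v$ we have
$$E(\theta^*(\phi_v))\le(R^*)^{-1/2}+(\kappa+2)\rho.\tag{15}$$

**Step 3: Most queries cannot distinguish the instances.** Call $u\in\mathbb R^n$ *uninformative* if $\sqrt\kappa\langle v,u\rangle\le\varepsilon\|u\|$. This property is preserved by nonnegative scaling.

Let $\theta=(u,t)$ with $u$ uninformative, and let $(\tilde u,\tilde t)=\operatorname{Proj}_{S_0}(\theta)$. By rotational symmetry, $\tilde u$ is a nonnegative multiple of $u$. Therefore
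$$\tilde t\ge\varepsilon\|\tilde u\|\ge\sqrt\kappa\langle v,\tilde u\rangle.$$
Projection is $1$-Lipschitz, and the function $t-\sqrt\kappa\langle v,u\rangle$ is $\sqrt{\kappa+1}$-Lipschitz. So for every point within $\rho_0$ of $\theta$, the projection onto $S_0$ belongs to $S_v$. It follows that $G_v^\circ=G_0^\circ$ on that ball, and that $G_v=G_0$ in a neighborhood of $\theta$. A point query at $\theta$ has the same answer in both instances.

Next suppose that $c(\phi)$ is uninformative. In instance $0$, rotational symmetry and uniqueness show that the $u$-component of $\theta^*(\phi)$ is a nonnegative multiple of $c(\phi)$. The two inner losses agree near this point, so it is also the minimizer in instance $v$. A solve query at $\phi$, and the value $h(\phi)$, are thus the same in both instances.

**Step 4: Conclusion.** Fix the algorithm's random seed and run it on instance $0$. Record $u$ for each point query, $c(\phi)$ for each solve query, and $c(\hat\phi)$ for the output. This gives at most $Q+1$ vectors, none of which depends on $v$.

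Draw $v$ uniformly from the unit sphere. For a fixed unit vector $w$ and $0\le\gamma<1$, the spherical cap bound [25] states that $\Pr[\langle v,w\rangle>\gamma]\le e^{-n\gamma^2/2}$. Hence all recorded vectors are uninformative, except with probability at most
$$(Q+1)\exp\Big(-\frac{n\varepsilon^2}{2\kappa}\Big).$$
When they are all uninformative, Step 3 shows inductively that the run on instance $v$ has the same queries, output and output value. Then (12), (14) and (15) give $h(\hat\phi)>Rh^*$.

Averaging over the seed yields a fixed $v$ for which the claimed bound holds, with $c=\varepsilon^2/(4\kappa)$. ∎

### C.4 Proof of Theorem 4.2

A Label Cover instance is a bipartite graph with sides $\mathcal I,\mathcal J$, alphabets $\mathcal A,\mathcal B$, and a map $\pi_{ij}:\mathcal A\to\mathcal B$ for each edge. A labeling satisfies the edge $(i,j)$ if $\pi_{ij}$ sends the label of $i$ to the label of $j$. We use the following published result.

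**Label Cover hardness** [26–28]. *For every $\gamma>0$ there are fixed alphabets for which it is NP-hard to distinguish fully satisfiable instances from instances in which every labeling satisfies at most a $\gamma$ fraction of the edges. This holds when all vertices of $\mathcal J$ have the same degree.*

By taking disjoint copies, we may assume that $n=|\mathcal J|$ is a perfect square.

**The weights.** The vector $\phi$ consists of a probability distribution $(x_{ia})_{a\in\mathcal A}$ for each $i\in\mathcal I$ and a probability distribution $(x_{jb})_{b\in\mathcal B}$ for each $j\in\mathcal J$. We require
$$\sum_{a:\,\pi_{ij}(a)=b}x_{ia}=x_{jb}\qquad\text{for every edge }(i,j)\text{ and every }b.$$
These constraints define $\Phi$. A fully satisfying labeling gives an integral point of $\Phi$. If $\Phi$ is empty, linear programming therefore recognizes a negative instance, so we may assume that it is nonempty.

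Given $\phi\in\Phi$, label all vertices independently according to their distributions. The edge $(i,j)$ is satisfied with probability $\sum_bx_{jb}^2$. In a negative instance, it follows that
$$\frac1n\sum_{j,b}x_{jb}^2\le\gamma\qquad\text{for all }\phi\in\Phi.\tag{16}$$

**The inner loss.** The values $p=\sqrt{\kappa\sigma}$ and $q=\sqrt\sigma$ satisfy $p^2+q^2=\kappa-1$ and $pq/(1+q^2)=\nu$. By continuity, we can fix rationals $p,q>0$ and $\chi'\in[1,\chi]$ such that
$$p^2+q^2\le\kappa-1,\qquad R':=1+\chi'\nu'^2>R,\qquad\text{where }\nu':=\frac{pq}{1+q^2}.$$
For $\theta=(u,t)\in\mathbb R^{\mathcal J\times\mathcal B}\times\mathbb R$, let
$$g(\theta,\phi)=\frac12\|\theta\|^2+\frac12\sum_{j,b}x_{jb}\Big(pu_{jb}-\frac{qt+1}{\sqrt n}\Big)^2.$$
This has the form (7), with the weights $x_{ia}$ attached to zero examples. By Cauchy–Schwarz,
$$\sum_{j,b}x_{jb}\Big(pu_{jb}-\frac{qt}{\sqrt n}\Big)^2\le(p^2+q^2)\sum_{j,b}x_{jb}\Big(u_{jb}^2+\frac{t^2}n\Big)\le(\kappa-1)\|\theta\|^2.$$
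Thus $I\preceq\nabla_\theta^2g\preceq\kappa I$ on $\Phi$.

Minimizing first over $u$ and then over $t$ gives
$$u_{jb}=\frac{px_{jb}(qt+1)}{\sqrt n\,(1+p^2x_{jb})},\qquad t=t(W):=-\frac{qW}{1+q^2W},$$
where
$$W=\frac1n\sum_{j,b}\frac{x_{jb}}{1+p^2x_{jb}}\in[0,1].$$

**The outer loss.** Put $A=p/(1+p^2+q^2)$ and $\zeta=AR'/(\chi'\nu')$. Define
$$f(u,t)=\frac12\|u\|^2+\frac{\chi'}2\big(t-t(1)-\zeta\big)^2.$$
It satisfies Assumption 2.2. All data are rational and computable in polynomial time.

**Positive instances.** At an integral point of $\Phi$, we have $W=1/(1+p^2)$. The formulas above give $\|u\|=A$ and $t-t(1)=\nu'A$. Therefore
$$h^*\le\frac12\big(A^2+\chi'(\nu'A-\zeta)^2\big)=\frac{\chi'\zeta^2}{2R'}=:h_1.$$

**Negative instances.** Since $x/(1+p^2x)\ge x-p^2x^2$, inequality (16) gives $W\ge1-p^2\gamma$. The function $t(W)$ is $q$-Lipschitz on $[0,1]$, so $t-t(1)\le p^2q\gamma$ throughout $\Phi$. If $p^2q\gamma<\zeta$, then
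$$h^*\ge\frac{\chi'}2(\zeta-p^2q\gamma)^2=:h_2.$$
As $\gamma\to0$, we have $h_2/h_1\to R'>R$. A sufficiently small constant $\gamma$ proves the theorem. ∎

### C.5 Proof of Theorem 4.3

We first record two classical angle estimates, with proofs. For $k\ge1$, write $\alpha(k)=\arcsin\frac{k-1}{k+1}$.

**Lemma C.1.**

*(i) A positive definite matrix with condition number at most $k$ turns every nonzero vector by at most $\alpha(k)$. In the plane, a matrix with any prescribed positive eigenvalues of ratio $k$ can be oriented to turn a given vector by exactly $\alpha(k)$, in either direction.*

*(ii) Let $F\succ0$ have condition number at most $\chi$. If $\tan\frac12\angle(x,y)\le\tau$ and $\sqrt\chi\,\tau<1$, then $\tan\frac12\angle(F^{1/2}x,F^{1/2}y)\le\sqrt\chi\,\tau$.*

*Proof.* For (i), a positive multiple of the matrix is within $(k-1)/(k+1)$ of the identity in operator norm, which gives the bound. The matrix $\operatorname{diag}(1,k)$ attains it on $(\sqrt k,1)$. Conjugating by rotations and reflections gives the remaining claim.

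For (ii), normalize $x$ and $y$ to unit length, and put $\tilde x=F^{1/2}x$ and $\tilde y=F^{1/2}y$. Then
$$\frac{\|\tilde x-\tilde y\|}{\|\tilde x+\tilde y\|}\le\sqrt\chi\,\frac{\|x-y\|}{\|x+y\|}\le\sqrt\chi\,\tau<1.$$
So the angle $\psi=\angle(\tilde x,\tilde y)$ is acute. The square of the left side equals $(1-b\cos\psi)/(1+b\cos\psi)$, where $b=2\|\tilde x\|\|\tilde y\|/(\|\tilde x\|^2+\|\tilde y\|^2)\le1$. It is therefore at least $\tan^2(\psi/2)$. ∎

The eigenvalues of $P_s$ lie in $[\eta,\eta\kappa_s]$. Both endpoints occur when $H$ has eigenvalues $L_g$ and $\mu_g$. Put
$$\psi_s=\alpha(\kappa)+\alpha(\kappa_s)<\pi.$$
Since $\tan\frac12\alpha(k)=(\sqrt k-1)/(\sqrt k+1)$, the tangent addition formula gives $\tan(\psi_s/2)=\tau_s$. This also shows that $\tau_s$ increases strictly with $s$.

**Part (a).** Write $f(\theta)=f_0+\frac12(\theta-y)^\top F(\theta-y)$, with $f_0\ge0$. Let $\phi$ be a fixed point and let $\phi'$ be a global minimizer. Put
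$$x=\theta^*(\phi),\qquad z=\theta^*(\phi'),\qquad d=z-x,\qquad w=\nabla f(x).$$
If $\langle d,w\rangle\ge0$, convexity gives $f(x)\le f(z)$ and we are done. Assume $\langle d,w\rangle<0$.

By affinity and (9),
$$Y(x)(\phi'-\phi)=\nabla_\theta g(x,\phi')=-\bar Hd.$$
Condition (5) thus reads $\langle\bar Hd,P_sw\rangle\ge0$. Lemma C.1(i) and the triangle inequality for angles give $\angle(d,w)\le\pi/2+\psi_s$.

Because $\chi\tau_s^2<1$, we have $\psi_s<\pi/2$. The orthogonal projection $d_0$ of $d$ onto $w^\perp$ is therefore nonzero, and $\angle(d,d_0)\le\psi_s$. By Lemma C.1(ii),
$$\angle(F^{1/2}d,F^{1/2}d_0)\le\psi':=2\arctan(\sqrt\chi\,\tau_s)<\frac\pi2.$$
The vector $\tilde w=F^{-1/2}w=F^{1/2}(x-y)$ is orthogonal to $F^{1/2}d_0$. Hence $\angle(F^{1/2}d,\tilde w)\le\pi/2+\psi'$, and
$$f(z)-f_0=\frac12\|\tilde w+F^{1/2}d\|^2\ge\frac12\|\tilde w\|^2\cos^2\psi'=\frac{f(x)-f_0}{R_s}.$$
Since $f_0\ge0$, we conclude that $f(x)\le R_sf(z)$.

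**Part (b).** Choose $\psi\in(0,\psi_s)$ such that
$$\psi':=2\arctan\big(\sqrt\chi\tan(\psi/2)\big)<\frac\pi2,\qquad\sec^2\psi'>R.$$
This is possible for every $R<R_s$, including when $R_s=\infty$. In $\mathbb R^2$, let $F=\operatorname{diag}(\mu_f,L_f)$ and $f(\theta)=\frac12\theta^\top F\theta$. Define
$$d=\big(\cos\tfrac\psi2,-\sin\tfrac\psi2\big),\qquad d_0=\big(\cos\tfrac\psi2,\sin\tfrac\psi2\big),\qquad w=\big(-\sin\tfrac\psi2,\cos\tfrac\psi2\big).$$
Then $w\perp d_0$ and $\angle(d,w)=\pi/2+\psi$. The vectors $F^{1/2}d$ and $F^{1/2}d_0$ make angle $\psi'$, so $\angle(F^{1/2}d,F^{-1/2}w)=\pi/2+\psi'$.

Let $x=F^{-1}w$, and let $z$ minimize $f$ on the line $x+\mathbb Rd$. Then $z-x$ is a positive multiple of $d$, and
$$f(x)=f(z)\sec^2\psi'>Rf(z).\tag{17}$$

By Lemma C.1(i), we can choose $H_0$ and $H_1$, each with eigenvalues $\mu_g$ and $L_g$, as follows. The matrix $H_1$ turns $d$ toward $w$ by $\alpha(\kappa)$. The matrix $P_s$ formed from $H_0$ turns $w$ toward $d$ by $\alpha(\kappa_s)$. Then
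$$\angle(H_1d,P_sw)=|\pi/2+\psi-\psi_s|<\pi/2.\tag{18}$$
On the simplex, take the losses
$$\ell_1=\dots=\ell_{N-1}=\frac12(\theta-x)^\top H_0(\theta-x),\qquad\ell_N=\frac12(\theta-z)^\top H_1(\theta-z).$$

The inner problem depends only on $p=\phi_N$. The first $N-1$ entries of $V_s$ are equal, and the last exceeds them by a continuous function $\Delta(p)$ that does not depend on $N$. By (18),
$$\Delta(0)=\langle H_1(z-x),P_sw\rangle>0.$$
Choose $p_0\in(0,1)$ such that $\Delta\ge\Delta(0)/2$ on $[0,p_0]$.

Projection onto the simplex is unaffected by adding a constant to all coordinates. For $p\le p_0$, one projected step therefore maps
$$p\ \longmapsto\ \max\{0,\ p-\beta(1-1/N)\Delta(p)\}.$$
The iterates reach $p=0$ in finitely many steps and then remain fixed. At that point $h=f(x)$, whereas $h^*\le f(z)$. By (17), $h>Rh^*$.

Uniform weights have $p=1/N\le p_0$ for large $N$. A uniformly random point of the simplex has $p>p_0$ with probability $(1-p_0)^{N-1}$. Finally, for $s=\infty$, the function $\Delta$ is the derivative of $h$ with respect to $p$, so every point with $p=0$ is a local minimizer. ∎
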